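\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Problem Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\dt}{\,\mathrm{d}t}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}

\title{Quasi-Polynomial Bounds for the Indefinite Proximal Operator\\ on Two-Dimensional Grids}
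\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The indefinite proximal operator of Leconte and Orban is the set of global minimizers, over a box, of a regularizer plus a quadratic whose Hessian is diagonal with entries of either sign.
We study the cost of evaluating it for two standard nonseparable regularizers on a two-dimensional grid of \(n\) points, with rational data.
For the indicator of the cone of arrays with monotone rows and columns, we give an exact algorithm that runs in time \(n^{O(\log n)}\) times a polynomial in the input length.
The bound persists when only the columns are monotone and the regularizer also contains a weighted anisotropic total variation and separable piecewise quadratic terms such as \(\ell_0\) and \(\ell_1\).
Under the exponential time hypothesis, the order of the exponent is optimal: time \(n^{o(\log n)}\) does not suffice even to decide whether a given point is a minimizer.
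Under that hypothesis, the problem is therefore neither solvable in polynomial time nor NP-hard.
The same conditional lower bound holds for unweighted anisotropic total variation without order constraints.
For that regularizer, our upper bound is \(2^{O(\sqrt{n} \log n)}\), and we leave the gap open.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:iprox}
  \underset{x \in \R^V}{\text{minimize}} \ F(x) := g^T x + \tfrac12 x^T D x + h(x)
  \quad \text{subject to} \ \ell \leq x \leq u,
\end{equation}
where the unknowns are indexed by a grid \(V\) of \(n\) points, \(D\) is diagonal and possibly indefinite, and the bounds are finite.
\citet{leconte-orban} call the set of global solutions of~\eqref{eq:iprox} the \emph{indefinite proximal operator} of \(h\).
It supplies the step of their trust-region methods TRDH and iTRDH, in which \(D\) is a diagonal quasi-Newton approximation.
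The optimal decrease in \(F\) also defines the criticality measure of iTRDH.
They solve~\eqref{eq:iprox} in closed form for the \(\ell_0\) and \(\ell_1\) penalties, and they leave nonseparable regularizers to future work.

We take up that question for the anisotropic total variation, and for the indicator of the bivariate isotonic cone, i.e., the set of arrays whose rows and columns are nondecreasing.
When \(D\) is positive definite, both problems are convex and solvable in polynomial time.
When \(D\) is indefinite, they are still submodular, and can be solved to accuracy \(\epsilon\) in time polynomial in \(1/\epsilon\).
One might therefore expect either an exact polynomial algorithm or a proof of NP-hardness.
We show that, under the exponential time hypothesis (ETH), the isotonic problem admits neither.

Theorem~\ref{thm:upper} gives an exact algorithm whose running time is \(n^{O(\log n)}\), up to a polynomial in the input length, whenever the columns are constrained to be monotone.
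It allows order constraints along the rows, a weighted total variation, and separable piecewise quadratic terms.
Theorem~\ref{thm:lower} shows that \(n^{o(\log n)}\) is impossible under ETH, even when the data have \(O(\log^3 n)\) bits.
It applies to the isotonic cone and to the plain total variation of an image.
It also rules out approximating the optimal decrease within any factor in that time.
For total variation without order constraints, our bounds do not match: the algorithm takes time \(2^{O(\sqrt n \log n)}\).

Both proofs view \(x\) through its sublevel sets.
For an isotonic array, each sublevel set is bounded by a lattice path, and~\eqref{eq:iprox} becomes a continuum of shortest-path problems, one for each level, whose solutions are required to be nested.
The algorithm shows that a polynomial number of levels suffice to decouple half of the columns from that requirement.
The lower bound uses the same requirement to select one of \(n^{\Theta(\log n)}\) short intervals of levels, all equally attractive except for a small term that evaluates a Boolean formula.

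\subsection*{Related research}

Total variation regularization goes back to \citet{rof}.
With convex separable terms, the problems considered here reduce to parametric minimum cuts \citep{hochbaum}, and there are specialized methods for bivariate isotonic least squares \citep{spouge}.
With nonconvex separable terms, \citet{ishikawa} solves the problem over a finite set of labels by one minimum cut, and \citet{pock} give a continuous counterpart.
\citet{bach-2018,bach-2019} treats nonconvex isotonic regression and general submodular functions by discretization.
Those methods have a cost polynomial in \(1/\epsilon\), rather than in \(\log(1/\epsilon)\), and do not bound the cost of an exact solution.

Exact results are known on trees.
\citet{kolmogorov} handle total variation with nonconvex piecewise linear terms, and caution that their messages could grow exponentially with piecewise quadratic terms.
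\citet{delpia} solve box-constrained quadratic programs on forests.
\citet{burer} study semidefinite relaxations of submodular box-constrained quadratic programs, a class in which the coupling is bilinear.
We know of no published exact algorithm of subexponential cost, and no superpolynomial lower bound, for~\eqref{eq:iprox} with either of our regularizers.

Our techniques have several sources.
Submodular minimization with an oracle that solves a continuous problem appears in \citep{atamturk,bunton}, and the monotonicity argument in Lemma~\ref{lem:eliminate} is due to \citet{topkis}.
Halving a layered graph is the idea behind the \(n^{O(\log n)}\) bound of \citet{gusfield} on the number of breakpoints of a parametric shortest path.
\citet{carstensen} proved a matching lower bound, \citet{mulmuley} simplified it, and \citet{gajjar} extended it to planar graphs.
In Section~\ref{sec:decoders}, we borrow from those constructions the recursion with three copies, and the idea of storing a digit in the offset of a path.
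Those results concern uncoupled shortest paths, and count breakpoints.
Our contributions are the treatment of the nesting requirement, and the conversion of many breakpoints into hardness of a single optimization problem.

\subsection*{Notation}

The grid is \(V := \{1,\dots,m\} \times \{1,\dots,p\}\), with \(m \geq 2\) and \(n := mp\).
A \emph{column} is a set of points with the same first coordinate.
\(E\) is the set of pairs \((v,v')\) of grid points with \(v' - v \in \{(1,0),(0,1)\}\), and
\[
  \TV(x) := \sum_{(v,v') \in E} |x_v - x_{v'}|,
  \qquad
  \cK_A := \{x \mid x_v \leq x_{v'} \text{ for all } (v,v') \in A\}.
\]
The bivariate isotonic cone is \(\cK := \cK_E\).
We write \(\chi(\cdot \mid \cK)\) for its indicator, with values \(0\) and \(+\infty\).
Data are rational, running times count bit operations, and \(N\) is the length of the input.

\section{Background}

A \emph{ring family} is a nonempty family of subsets of a finite set that is closed under union and intersection.
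It is described by its least and greatest members and by the implications ``\(v' \in S \Rightarrow v \in S\)'' that its members satisfy.
A product of ring families is a ring family on the disjoint union of their ground sets.
A function \(\Psi\) on a ring family is \emph{submodular} if \(\Psi(S \cap S') + \Psi(S \cup S') \leq \Psi(S) + \Psi(S')\).

\begin{proposition}[{\citealp[Chapter~10]{gls}; see also \citealp{schrijver}}]\label{prop:sfm}
Let a ring family on \(\nu\) elements be described as above.
A minimizer of a rational-valued submodular function on it can be found with \(\nu^{O(1)}\) function evaluations, and additional time polynomial in \(\nu\) and in the bit length of the values.
\end{proposition}

ETH states that there is \(c > 0\) such that 3-SAT with \(\nu\) variables cannot be solved in time \(O(2^{c\nu})\).
By \citet{ipz}, it implies that 3-SAT with \(\nu\) \emph{clauses} cannot be solved in time \(2^{o(\nu)}\).

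For \(x \in [\alpha,\beta]^V\), the sublevel sets \(S(t) := \{v \mid x_v \leq t\}\) are nondecreasing in \(t\).
Conversely, every nondecreasing set-valued map on \((\alpha,\beta)\) arises in that way, except at finitely many \(t\).
If the \(f_v\) are continuous and piecewise quadratic, then
\begin{equation}\label{eq:coarea}
  \sum_{v \in V} f_v(x_v) = \sum_{v \in V} f_v(\beta) - \int_\alpha^\beta \sum_{v \in S(t)} f_v'(t) \dt .
\end{equation}
We refer to \(t\) as \emph{time}.
A set \(S\) is \emph{closed} for \(A\) if \((v,v') \in A\) and \(v' \in S\) imply \(v \in S\).
Thus \(x \in \cK_A\) if and only if all its sublevel sets are closed for \(A\).

\section{An exact algorithm}

\subsection{Problem class and examples}

\begin{assumption}\label{asm:h}
Problem~\eqref{eq:iprox} is feasible, and
\[
  h(x) = \sum_{v \in V} h_v(x_v) + \sum_{(v,v') \in E} \omega_{vv'} |x_v - x_{v'}| + \chi(x \mid \cK_A),
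\]
where \(\omega \geq 0\) and \(A\) is a set of ordered pairs of adjacent grid points.
Each \(h_v\) is finite, lower semicontinuous and piecewise quadratic on \([\ell_v,u_v]\).
It is given by its breakpoints, its values there, and its quadratic pieces.
\end{assumption}

Let \(Q\) be the largest number of subsets of one column that are closed for the pairs of \(A\) inside that column.

\begin{example}
If \(A\) forces each column to be monotone, as it does when \(A = E\), then \(Q \leq p+1\).
If each column consists of \(r\) monotone runs at prescribed positions, then \(Q \leq (p+1)^r\).
If \(A\) is empty, then \(Q = 2^p\).
\end{example}

\subsection{Layered problems}

We work with a class of problems that is stable under the removal of columns.

\begin{definition}
A \emph{layered problem} \(\cP\) consists of
\begin{itemize}
\item a bounded open interval \(I = (\alpha,\beta)\);
\item ring families \(\cL_0,\dots,\cL_M\) on disjoint subsets of \(V\), each given as a list of at most \(Q\) members, where \(\cL_0\) and \(\cL_M\) have one member each;
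\item real costs \(\theta_i(S,S';t)\), \(i = 1,\dots,M\), that are piecewise affine in \(t\), and submodular on \(\cL_{i-1} \times \cL_i\) for each \(t \in I\).
\end{itemize}
A \emph{trajectory} is a nondecreasing map \(S\) from \(I\) to \(\cL := \cL_0 \times \dots \times \cL_M\).
Its cost is
\[
  \int_I \sum_{i=1}^M \theta_i(S_{i-1}(t),S_i(t);t) \dt,
\]
and \(\val \cP\) is the infimum of the costs.
The problem is \emph{affine} if every \(\theta_i(S,S';\cdot)\) is affine on \(I\).
\end{definition}

The first lemma splits the time interval at the price of one submodular minimization.

\begin{lemma}\label{lem:split}
Let \(\alpha = t_0 < \dots < t_q = \beta\).
For a chain \(Z = (Z^0 \subseteq \dots \subseteq Z^q)\) in \(\cL\), let \(\cP_r(Z)\) be the problem on \((t_{r-1},t_r)\) in which each \(\cL_i\) is replaced with \(\{S \in \cL_i \mid Z_i^{r-1} \subseteq S \subseteq Z_i^r\}\).
The chains form a ring family on at most \(n(q+1)\) elements, the function
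\(
  \Psi(Z) := \sum_{r=1}^q \val \cP_r(Z)
\)
is submodular on it, and \(\min \Psi = \val \cP\).
\end{lemma}

\begin{proof}
Chains are closed under termwise union and intersection.
If \(S\) and \(\tilde S\) are trajectories of \(\cP_r(Z)\) and \(\cP_r(\tilde Z)\), then \(S \cap \tilde S\) and \(S \cup \tilde S\) are trajectories of \(\cP_r(Z \cap \tilde Z)\) and \(\cP_r(Z \cup \tilde Z)\).
Their total cost is no larger, because the integrand is submodular.
Taking infima shows that \(\Psi\) is submodular.

Trajectories of \(\cP_1(Z),\dots,\cP_q(Z)\) concatenate to a trajectory of \(\cP\), so \(\Psi(Z) \geq \val \cP\).
Conversely, a trajectory \(S\) of \(\cP\) is such a concatenation for the chain with \(Z^r := S(t_r)\) for \(0 < r < q\), and with \(Z^0\) and \(Z^q\) the least and greatest members of \(\cL\).
\end{proof}

Let \(\cP\) be affine and \(M\) be even.
For odd \(i\), define
\[
  \Theta_i(S,X,S';t) := \theta_i(S,X;t) + \theta_{i+1}(X,S';t).
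\]
We call \(t \in I\) a \emph{switching time} if some difference \(\Theta_i(S,X,S';\cdot) - \Theta_i(S,X',S';\cdot)\) vanishes at \(t\) without vanishing identically.
There are at most \(MQ^4\) switching times.
The second lemma shows that, between them, the odd layers can be optimized separately at each time.

\begin{lemma}\label{lem:eliminate}
Let \(\cP\) be affine, with \(M\) even and with no switching time.
For odd \(i\), the function \(X \mapsto \Theta_i(S,X,S';t)\) has a least minimizer \(X_i(S,S')\), which is independent of \(t\) and nondecreasing in \((S,S')\).
The even layers, with the \(M/2\) costs \(\Theta_i(S,X_i(S,S'),S';t)\), form an affine layered problem \(\cP'\), and \(\val \cP' = \val \cP\).
Setting \(S_i := X_i(S_{i-1},S_{i+1})\) extends any trajectory of \(\cP'\) to one of \(\cP\) with the same cost.
\end{lemma}

\begin{proof}
Each difference has a constant sign on \(I\), so the set of minimizers is independent of \(t\).
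It is closed under intersection by submodularity, and hence has a least member.

We omit \(t\) from the notation.
Take any two pairs \((S,S')\) and \((\tilde S,\tilde S')\), with least minimizers \(X\) and \(\tilde X\).
Then
\begin{multline*}
  \Theta_i(S \cap \tilde S, X \cap \tilde X, S' \cap \tilde S') + \Theta_i(S \cup \tilde S, X \cup \tilde X, S' \cup \tilde S') \\
  \leq \Theta_i(S,X,S') + \Theta_i(\tilde S,\tilde X,\tilde S').
\end{multline*}
This shows that the new costs are submodular.
If in addition \((S,S') \subseteq (\tilde S,\tilde S')\), the second term on the left is at least the second term on the right.
Thus \(X \cap \tilde X\) is a minimizer for \((S,S')\), and \(X \subseteq \tilde X\).

It follows that the extension is nondecreasing in \(t\), so it is a trajectory of \(\cP\).
Conversely, deleting the odd layers from a trajectory of \(\cP\) gives a trajectory of \(\cP'\) of no larger cost.
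\end{proof}

\subsection{Description of the algorithm and complexity}

The switching times of \(\cP\) include those of every restriction \(\cP_r(Z)\), whatever the chain \(Z\).
The two lemmas therefore combine into Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Exact solution of an affine layered problem \(\cP\) in which \(M\) is a power of two.}\label{alg:main}
\begin{algorithmic}[1]
\State If \(M = 1\), return the only trajectory and its cost.
\State List the switching times \(t_1 < \dots < t_{q-1}\) of \(\cP\).
\State Minimize \(\Psi\) by Proposition~\ref{prop:sfm}. To evaluate \(\Psi(Z)\), remove the odd layers of each \(\cP_r(Z)\) by Lemma~\ref{lem:eliminate}, and apply Algorithm~\ref{alg:main} to the result.
\State For a minimizing chain, restore the odd layers and concatenate the \(q\) trajectories. Return that trajectory and its cost.
\end{algorithmic}
\end{algorithm}

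\begin{proposition}\label{prop:layered}
For \(M \geq 2\), Algorithm~\ref{alg:main} returns an optimal trajectory in time \((nMQ)^{O(\log M)}\) times a polynomial in the bit length of the data.
The jump times of that trajectory have polynomial bit length.
\end{proposition}

\begin{proof}
Correctness follows from Lemmas~\ref{lem:split} and~\ref{lem:eliminate} by induction on \(M\).
Each call makes \((nMQ)^{O(1)}\) recursive calls, and the depth is \(\log_2 M\).

At every depth, each affine cost is a sum of at most \(M\) of the original ones.
Every switching time is the root of a difference of such sums, so it has polynomial bit length.
A returned trajectory jumps only at switching times or at the ends of the interval.
It has at most \(n\) jumps because it is nondecreasing.
Its cost is thus a sum of at most \(n+1\) integrals of affine functions, and also has polynomial bit length.
\end{proof}

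\begin{theorem}\label{thm:upper}
Under Problem Assumption~\ref{asm:h}, a rational global solution of~\eqref{eq:iprox}, of bit length \(N^{O(1)}\), can be computed in time \((nQ)^{O(\log m)} N^{O(1)}\).
\end{theorem}

\begin{proof}
Let \(f_v(\tau) := g_v \tau + \tfrac12 D_{vv} \tau^2 + h_v(\tau)\).
We first remove the discontinuities by stretching the time axis.
Let \(b_1 < \dots < b_J\) be all the bounds and breakpoints.
Let \(\pi: [\alpha,\beta] \to [b_1,b_J]\) be a continuous nondecreasing map that equals each \(b_r\) on an interval of length two, and has slope one elsewhere.

Define a continuous function \(\hat f_v\) as follows.
It equals \(f_v \circ \pi\) where \(\pi\) has slope one and takes values in \([\ell_v,u_v]\).
It equals \(f_v(b_r)\) at the midpoint of \(\pi^{-1}(b_r)\) when \(b_r \in [\ell_v,u_v]\), and is affine on each half of that interval.
It is constant before the midpoint for \(\ell_v\) and after the midpoint for \(u_v\).
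By lower semicontinuity, \(\hat f_v \geq f_v \circ \pi\) on \(\pi^{-1}([\ell_v,u_v])\), with equality at the midpoints.
Both \(\pi\) and the lift that sends each \(b_r\) to its midpoint preserve order.
Therefore, \(x = \pi(\hat x)\) solves~\eqref{eq:iprox} whenever \(\hat x\) minimizes
\[
  \sum_v \hat f_v(\hat x_v) + \sum_{(v,v') \in E} \omega_{vv'} |\pi(\hat x_v) - \pi(\hat x_{v'})|
  \quad \text{subject to} \quad \hat x \in \cK_A, \ \ \ell \leq \pi(\hat x) \leq u .
\]
By~\eqref{eq:coarea}, this objective is a constant plus \(\int c(S(t),t) \dt\), where \(S(t)\) is the sublevel set of \(\hat x\) and
\[
  c(S,t) := -\sum_{v \in S} \hat f_v'(t) + \pi'(t) \sum_{(v,v') \in E,\ |S \cap \{v,v'\}| = 1} \omega_{vv'} .
\]

Next we treat the constraints.
At time \(t\), they require that \(S\) be closed for \(A\), contain every \(v\) with \(\pi(t) > u_v\), and contain no \(v\) with \(\pi(t) < \ell_v\).
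Add to \(c\) a penalty \(\Lambda > 2 \sup |c|\) for each violated pair or bound.
Each such penalty is submodular.
The feasible sets at time \(t\) form a ring family, whose least and greatest members \(\underline S(t)\) and \(\overline S(t)\) are nondecreasing in \(t\).
If \(\operatorname{cl} S\) is the least closed superset of \(S\), the map
\[
  S \mapsto (\operatorname{cl} S \cup \underline S(t)) \cap \overline S(t)
\]
is nondecreasing in \((S,t)\), takes feasible values, and fixes feasible sets.
Applied at every time, it makes any trajectory feasible without increasing the penalized cost.
It thus suffices to solve the penalized problem.

For \(1 \leq i \leq m\), let \(\cL_i\) consist of the subsets of column \(i\) that are closed for the pairs of \(A\) inside that column.
Let the other layers be \(\{\varnothing\}\), up to a power of two \(M \in [m+1,2m+2]\).
Every term of the penalized cost is submodular and involves at most two consecutive columns, so we have a layered problem.
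Apply Lemma~\ref{lem:split} at the \(O(J)\) breakpoints of its costs.
The restricted problems are affine, and Propositions~\ref{prop:sfm} and~\ref{prop:layered} complete the proof.
\end{proof}

\begin{corollary}\label{cor:upper}
Let Problem Assumption~\ref{asm:h} hold.
\begin{enumerate}
\item If the columns are constrained to be monotone, in particular if \(h = \chi(\cdot \mid \cK)\), then~\eqref{eq:iprox} is solvable in time \(n^{O(\log n)} N^{O(1)}\).
\item In all cases, in particular if \(h = \TV\), it is solvable in time \(2^{O(\sqrt n \log n)} N^{O(1)}\).
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, \(Q \leq p+1\).
In the second, transpose the grid if necessary so that \(p \leq \sqrt n\), and use \(Q \leq 2^p\).
\end{proof}

The first bound also covers isotonic regression with such separable losses at \(n\) arbitrary distinct points of the plane.
Place the points on a grid of size at most \(n \times n\), and give the empty nodes zero cost and the bounds \([\min_v \ell_v, \max_v u_v]\).

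\section{The lower bound}

\begin{theorem}\label{thm:lower}
Let \(h\) be either \(\chi(\cdot \mid \cK)\) or \(\TV\), and let \([\ell,u] = [-\tfrac14,\tfrac14]^V\).
Given a 3-CNF formula with \(\nu\) clauses, one can construct in time \(2^{O(\sqrt\nu)}\) a grid with \(n = 2^{\Theta(\sqrt\nu)}\) points, data \(g\) and \(D\), and a feasible point \(x^0\), all with entries of \(O(\log^3 n)\) bits, such that
\begin{itemize}
\item \(x^0\) is a global solution of~\eqref{eq:iprox} if the formula is unsatisfiable;
\item \(F(x^0) - \min F \geq 2^{-O(\log^3 n)}\) if it is satisfiable.
\end{itemize}
Consequently, under ETH, no algorithm with running time \(n^{o(\log n)} N^{O(1)}\) solves~\eqref{eq:iprox}, decides whether a given point is a global solution, or approximates \(F(x^0) - \min F\) within any factor.
\end{theorem}

Throughout this section, \(T := [-\tfrac14,\tfrac14]\).
We first show that an isotonic array can simulate a sequence of parametric path problems.
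We then design path problems that read the digits of \(t\), and combine them to prove Theorem~\ref{thm:lower}.

\subsection{Lanes}

Fix positive integers \(L\) and \(H\), with \(L\) even.
A \emph{path} is a vector \(y = (y_0,\dots,y_L)\) of integer \emph{heights} with \(y_0 = 0\) and \(|y_s| \leq H\).

\begin{definition}
A \emph{lane} is a function of a path and of \(t \in T\) of the form
\begin{equation}\label{eq:lane}
  C(y,t) = \sum_{s=0}^L \varphi_s(y_s,t) - \sum_{s=1}^L \mu_s y_{s-1} y_s ,
\end{equation}
where each \(\mu_s \geq 0\), and each \(\varphi_s\) is affine in \(t\) and arbitrary in \(y_s\).
\end{definition}

\begin{lemma}\label{lem:embed}
Given lanes \(C^1,\dots,C^G\), one can construct an instance of~\eqref{eq:iprox} with \(h = \chi(\cdot \mid \cK)\), box \(T^V\) and \(n = \Theta(G L^2 H^2)\), and a constant \(F_0\), with the following properties.
\begin{enumerate}
\item For every feasible \(x\), there is a nondecreasing \(e: T \to \{1,\dots,G\}\) such that
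\[
  F(x) \geq F_0 + \int_T \min_y C^{e(t)}(y,t) \dt .
\]
\item Let \(e(t)\) be nondecreasing, and let the path \(y(t)\) be componentwise nondecreasing on each interval where \(e\) is constant.
Then there is a feasible \(x\), whose entries are jump times of \((e,y)\) or ends of \(T\), such that
\[
  F(x) = F_0 + \int_T C^{e(t)}(y(t),t) \dt .
\]
\end{enumerate}
The construction takes time polynomial in \(GLH\) and in the bit length \(N_0\) of the coefficients of the lanes.
Its entries have \(O(N_0 + \log(GLH))\) bits.
\end{lemma}

\begin{proof}
List the columns in the order \(m,\dots,1\), and let \(z_i(t)\) be the number of entries of the \(i\)th listed column that are at most \(t\).
Feasible arrays correspond to integer vectors \(0 \leq z_1(t) \leq \dots \leq z_m(t) \leq p\) that are nondecreasing in \(t\).
Take any costs \(U_i(z,t)\), \(z = 0,\dots,p\), that are affine in \(t\).
Give the \(a\)th entry of column \(i\) the quadratic with derivative \(U_i(a-1,t) - U_i(a,t)\).
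By~\eqref{eq:coarea}, \(F(x)\) is then a constant plus \(\int_T \sum_i U_i(z_i(t),t) \dt\).
It remains to choose the \(U_i\).

Shift all heights by \(H\), so that they lie in \(\{0,\dots,2H\}\).
This preserves the form~\eqref{eq:lane}.
Divide \(\{0,\dots,p\}\) into \(G\) consecutive ranges, one per lane.
Divide each range into consecutive \emph{bands} \(0,\dots,L/2\), each of \(2H+1\) values, and call \(o \in \{0,\dots,2H\}\) the \emph{offset} of a value in its band.
There are \emph{main} columns \(0,\dots,L/2\).
Between main columns \(r-1\) and \(r\) there are \(2H\) \emph{auxiliary} columns, numbered \(b = 2H,\dots,1\) in the listed order.

Within the range of a lane, the costs are as follows, with the coefficients of that lane.
\begin{itemize}
\item Main column \(r\) costs \(\varphi_{2r}(o,t)\) in band \(r\).
If \(r < L/2\), we add \(\varphi_{2r+1}(0,t) - 2H \mu_{2r+1} o\).
\item Auxiliary column \(b\) between main columns \(r-1\) and \(r\) costs \(\mu_{2r-1} o\) in band \(r-1\).
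In band \(r\), it costs \(\varphi_{2r-1}(b,t) - \varphi_{2r-1}(b-1,t) - \mu_{2r} o\).
\end{itemize}
All other values, and the offsets \(o \neq H\) in main column \(0\), cost a large integer \(\Lambda\).
Finally, we add \(\Lambda\) times the lane index of \(z_m\), and subtract \(\Lambda\) times the lane index of \(z_1\).
Choose \(\Lambda\) so large that a nondecreasing \(z\) that uses a forbidden value, or two different lanes, costs more than every \(C^e(y,t)\).

Any other nondecreasing \(z\) lies in a single lane and defines a path.
Namely, \(y_{2r}\) is the offset of main column \(r\), and \(y_{2r-1}\) is the number of the auxiliary columns before it that lie in band \(r\).
Those are the columns \(b = 1,\dots,y_{2r-1}\), and their offsets are at most \(y_{2r}\).
The remaining ones have offsets at least \(y_{2r-2}\).
Because \(\mu \geq 0\), this group of auxiliary columns costs at least
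\[
  \mu_{2r-1} y_{2r-2} (2H - y_{2r-1}) - \mu_{2r} y_{2r-1} y_{2r} + \varphi_{2r-1}(y_{2r-1},t) - \varphi_{2r-1}(0,t).
\]
Adding the main columns shows that \(z\) costs at least \(C^e(y,t)\).
This proves the first claim, with \(e(t)\) the lane of \(z_1(t)\).

Equality holds when each auxiliary offset equals \(y_{2r-2}\) or \(y_{2r}\), according to its band.
That vector \(z\) is nondecreasing in \(y\) within a lane, and increases in every column when the lane increases.
This proves the second claim.
\end{proof}

\subsection{Lanes that read digits}\label{sec:decoders}

Let \(k := \max(2,\lceil \sqrt\nu \rceil)\), and set
\begin{gather*}
  B := 2^{3k}, \qquad R := 16B, \qquad L := 2k^2 R\, 3^k, \qquad H := LR, \\
  \rho_i := R^{-i}, \qquad \gamma := \frac{\rho_k^2}{100 L H^2}, \qquad w_i := \gamma^i .
\end{gather*}

Divide the clauses into \(k\) groups of at most \(k\) clauses.
An integer in \(\{0,\dots,B-1\}\) encodes an assignment to the variables of a group.
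For \(i < i'\) and integers \(a\) and \(a'\), let \(P_{ii'}(a,a') := 0\) if \(a\) and \(a'\) encode assignments that satisfy groups \(i\) and \(i'\) and agree on their common variables.
Let \(P_{ii'}(B,B) := 1/k^2\), and let \(P_{ii'} := 1\) in all other cases.
For \(a \in \Z^k\), define
\[
  P(a) := \sum_{i<i'} P_{ii'}(a_i,a_{i'}), \qquad P_0 := P(B,\dots,B) \in [\tfrac14,\tfrac12].
\]
If the formula is satisfiable, \(P(a) = 0\) for some \(a \in \{0,\dots,B-1\}^k\).
Otherwise, \(P(a) \geq P_0\) for all \(a \in \Z^k\).

A \emph{step} is a symbol \(i^+\) or \(i^-\), whose \emph{level} is \(i \in \{1,\dots,k\}\).
Let \(\sW_0\) be the empty word and, for \(1 \leq i \leq k\), let
\[
  \sW_i := \sW_{i-1}\, i^+\, \sW_{i-1}\, i^-\, \sW_{i-1}, \qquad \sY_i^\pm := \sW_{i-1}\, i^\pm\, \sW_{i-1}.
\]
Let \(\sW_{k+1}\) be the concatenation, over all \(i < i'\), of the words
\[
  \sY_i^+ \, (\sY_{i'}^+)^R \ \big| \ (\sY_{i'}^-)^R \, \sY_i^- ,
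\]
where the bar marks a position called the \emph{checkpoint} of \((i,i')\).
Each of \(\sW_1,\dots,\sW_{k+1}\) has at most \(L\) steps.
In each of them, every step of level \(i\) is immediately preceded and followed by a copy of \(\sW_{i-1}\).

Fix one of these words and a path \(y\).
The step in position \(s\), of sign \(\varepsilon_s\), carries the \emph{digit} \(d_s := \varepsilon_s (y_s - y_{s-1})\).
Heights beyond the end of the word are ignored, and we keep them at zero in the paths that we construct.
Any digits of absolute value at most \(R\) are carried by some path, because \(H = LR\).
We say that \(y\) \emph{spells} \((a_1,\dots,a_j)\) if every step of level \(i \leq j\) carries the digit \(a_i\).
In that case, the signed digits of any copy of \(\sW_j\) sum to zero.
We write
\[
  c_j := \rho_1 a_1 + \dots + \rho_j a_j, \qquad c_0 := 0 .
\]

For a step \(s\) of level \(i\) and for \(i' < i\), let \(s^-(i')\) and \(s^+(i')\) be the first steps of level \(i'\) in the copies of \(\sW_{i-1}\) before and after \(s\).
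For \(\sigma \in \{0,\tfrac12\}\), let \(G_i^\sigma(y,t)\) be the average, over the steps \(s\) of level \(i\), of
\begin{multline}\label{eq:G}
  \rho_i^2 (d_s - \sigma)^2 - 2 \rho_i (d_s - \sigma) t \\
  + 2 \rho_i \sum_{i'<i} \rho_{i'} \Big( \varepsilon_s \big( d_{s^+(i')}\, y_{s^+(i')} - d_{s^-(i')}\, y_{s^-(i')} \big) - \sigma\, d_{s^+(i')} \Big).
\end{multline}
Since \(|y_s| \leq H\), \(|d_s| \leq 2H\) and \(R \geq 16\), we always have \(|G_i^\sigma| \leq H^2\).

\begin{lemma}\label{lem:spell}
If \(y\) spells \((a_1,\dots,a_{i-1})\), then, whatever its other digits,~\eqref{eq:G} equals
\begin{equation}\label{eq:square}
  \big(t - c_{i-1} - \rho_i (d_s - \sigma)\big)^2 - (t - c_{i-1})^2 .
\end{equation}
\end{lemma}

\begin{proof}
The steps after \(s^-(i')\), up to and including \(s^+(i')\), are \(s\) and a cyclic rearrangement of \(\sW_{i-1}\).
Hence \(y_{s^+(i')} - y_{s^-(i')} = \varepsilon_s d_s\).
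Both \(s^-(i')\) and \(s^+(i')\) carry the digit \(a_{i'}\), so the second line of~\eqref{eq:G} equals \(2 \rho_i c_{i-1} (d_s - \sigma)\).
\end{proof}

For the word \(\sW_{k+1}\), define \(\hat P(y)\) as a sum over the checkpoints.
The checkpoint of \((i,i')\) contributes \(P_{ii'}(a,a')\) if the height there is \(a + Ra'\) with \(|a|,|a'| \leq R/4\), and contributes \(1\) if the height has no such representation.
The representation is unique when it exists.
We have \(0 \leq \hat P \leq k^2 \leq H^2\), and \(\hat P(y) = P(a)\) if \(y\) spells \(a \in [-R/4,R/4]^k\).

The lane of \emph{type} \(j\) uses the word \(\sW_j\), and is
\begin{align*}
  C_j(y,t) & := \sum_{i<j} w_i \big( G_i^0(y,t) + \tfrac18 \rho_i^2 \big) + w_j\, G_j^{1/2}(y,t) && (1 \leq j \leq k), \\
  C_{k+1}(y,t) & := \sum_{i \leq k} w_i \big( G_i^0(y,t) + \tfrac18 \rho_i^2 \big) + w_{k+1}\, \hat P(y).
\end{align*}

\begin{lemma}\label{lem:islane}
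Each \(C_j\) is a lane, and its coefficients have \(O(k^3)\) bits.
\end{lemma}

\begin{proof}
After expansion, every term either depends on at most one height and is affine in \(t\), or is a constant multiple of some \(y_{s-1} y_s\).
Let step \(s\) have level \(i\).
Its own square contributes at least \(2 w_i \rho_i^2 / L\) to \(\mu_s\).
The other contributions come from the products \(d_s y_s\) in the terms of level \(i' > i\), and each such level contributes at most \(w_{i'}\) in absolute value.
Hence \(\mu_s \geq 2 w_i \rho_i^2 / L - 2 w_{i+1} \geq 0\).
The bit length follows from \(\gamma = 2^{-O(k^2)}\) and \(L, H = 2^{O(k)}\).
\end{proof}

Define \(\psi_j(t) := \min_y C_j(y,t)\), and
\[
  \eta_i^\sigma(\tau) := \min_{d \in \Z} \big(\tau - \rho_i (d - \sigma)\big)^2 - \tau^2 .
\]
The distances from \(\tau\) to \(\rho_i \Z\) and to \(\rho_i(\Z + \tfrac12)\) sum to \(\rho_i/2\), so
\begin{equation}\label{eq:triangle}
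  \eta_i^0(\tau) + \tfrac18 \rho_i^2 - \eta_i^{1/2}(\tau) = \rho_i \big( \dist(\tau,\rho_i \Z) - \tfrac18 \rho_i \big).
\end{equation}
The lanes read the digits \(a_1,\dots,a_j\) reliably on the \emph{zone}
\[
  \Omega(a_1,\dots,a_j) := \{ t \mid |t - c_i| \leq \rho_i/4 \text{ for } i = 0,\dots,j \}.
\]
The zone of the empty string is \(T\).
If a zone is nonempty, its digits satisfy \(|a_i| \leq R/4\).

\begin{lemma}\label{lem:values}
Let \(1 \leq j \leq k+1\), \(t \in \Omega(a_1,\dots,a_{j-1})\), and \(\bar\psi := \sum_{i<j} w_i \big( \eta_i^0(t - c_{i-1}) + \tfrac18 \rho_i^2 \big)\).
\begin{enumerate}
\item If \(j \leq k\), then \(\psi_j(t) = \bar\psi + w_j\, \eta_j^{1/2}(t - c_{j-1})\).
The minimum is attained by a path that is componentwise nondecreasing in \(t\) on the zone.
\item If \(j = k+1\), then \(\psi_{k+1}(t) = \bar\psi + w_{k+1} P(a)\), and the minimum is attained by a path that spells \(a\).
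\item If \(j < j' \leq k+1\), then
\begin{equation}\label{eq:approx}
  \Big| \psi_{j'}(t) - \psi_j(t) - w_j \rho_j \big( \dist(t - c_{j-1},\rho_j \Z) - \tfrac18 \rho_j \big) \Big| \leq \tfrac1{32} w_j \rho_j^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for \(j' \geq j\), every minimizer \(y\) of \(C_{j'}(\cdot,t)\) spells \((a_1,\dots,a_{j-1})\).
Suppose not, and let \(i < j\) be the least level at which some step carries a digit other than \(a_i\).
Compare \(y\) with a path \(y'\) that spells \((a_1,\dots,a_{j-1})\).
By Lemma~\ref{lem:spell}, the terms of level less than \(i\) agree.
Because \(|t - c_i| \leq \rho_i/4\), a wrong digit increases~\eqref{eq:square} by at least \(\rho_i^2/2\).
Each later term differs by at most \(2H^2\), and their weights sum to at most \(2w_{i+1}\).
Thus
\[
  C_{j'}(y,t) - C_{j'}(y',t) \geq \frac{w_i \rho_i^2}{2L} - 4 H^2 w_{i+1} > 0,
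\]
which is a contradiction.

On paths that spell \((a_1,\dots,a_{j-1})\), the terms of level less than \(j\) sum to \(\bar\psi\).
This proves the second claim.

If \(j \leq k\), Lemma~\ref{lem:spell} shows that \(G_j^\sigma \geq \eta_j^\sigma(t - c_{j-1})\) on those paths.
Equality holds when every step of level \(j\) carries a minimizing digit, and such a digit has absolute value at most \(R/4 + 1 \leq R\).
This gives the formula in the first claim.
For \(\sigma = \tfrac12\), we may take the digit \(d = \lfloor (t - c_{j-1})/\rho_j \rfloor + 1\), which is nondecreasing in \(t\).
In \(\sW_j\), the heights between \(j^+\) and \(j^-\) are \(d\) plus a constant, and the others do not depend on \(d\).
This proves the monotonicity.

For \(j' > j\), the terms of \(C_{j'}\) with weights \(w_{j+1},w_{j+2},\dots\) sum to at most \(3H^2 w_{j+1} \leq w_j \rho_j^2/32\) in absolute value.
Hence \(\psi_{j'}(t)\) is within that amount of \(\bar\psi + w_j \big( \eta_j^0(t - c_{j-1}) + \tfrac18 \rho_j^2 \big)\), and~\eqref{eq:triangle} gives~\eqref{eq:approx}.
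\end{proof}

\subsection{Selection of an interval}

Apply Lemma~\ref{lem:embed} to \(2k+1\) lanes of types
\[
  1,\ 2,\ \dots,\ k,\ k+1,\ k,\ \dots,\ 2,\ 1,
\]
in that order.
When the lane index is nondecreasing in \(t\), the times at which the type is at least \(j\) form an interval \(J_j\), and \(T = J_1 \supseteq J_2 \supseteq \dots \supseteq J_{k+1}\).
By the first claim of Lemma~\ref{lem:embed}, \(\min F - F_0\) is at least the minimum of
\begin{equation}\label{eq:Phi}
  \Phi := \int_T \psi_1 \dt + \sum_{j=1}^k \int_{J_{j+1}} (\psi_{j+1} - \psi_j) \dt
\end{equation}
over nested closed intervals, which may be empty or reduced to a point.
That minimum is attained, because \(\Phi\) is continuous in the endpoints.

\begin{lemma}\label{lem:localize}
At a minimizer of \(\Phi\), there are integers \(a_1,a_2,\dots\) such that \(J_{j+1} \subseteq \Omega(a_1,\dots,a_j)\) for every \(j\) for which \(J_{j+1}\) has positive length.
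\end{lemma}

\begin{proof}
Suppose that \(J_j \subseteq \Omega(a_1,\dots,a_{j-1})\), which holds for \(j = 1\), and that \(J_{j+1}\) has positive length.
For \(t \in J_{j+1}\), let \(j'(t) > j\) be the largest index with \(t \in J_{j'(t)}\), and let \(\delta(t) := \psi_{j'(t)}(t) - \psi_j(t)\).
Removing an end portion of \(J_{j+1}\) from \(J_{j+1},\dots,J_{k+1}\) keeps the intervals nested, and decreases \(\Phi\) by the integral of \(\delta\) over that portion.
Hence no end portion has a positive integral.

The set where \(\dist(t - c_{j-1},\rho_j \Z) \leq \rho_j/4\) is a union of closed intervals, which we call \emph{cores}, separated by open \emph{gaps}.
By~\eqref{eq:approx}, \(\delta > 0\) in the gaps, so both ends of \(J_{j+1}\) lie in cores.

Suppose that they lie in different cores, and consider the portion from the left end of \(J_{j+1}\) to the end of the first gap.
Its length is at most \(\rho_j\).
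The triangle wave in~\eqref{eq:approx} has integral \(w_j \rho_j^3/8\) over a gap, and at least \(-w_j \rho_j^3/64\) over any part of a core.
The integral of \(\delta\) over the portion is therefore at least
\[
  w_j \rho_j^3 \big( \tfrac18 - \tfrac1{64} - \tfrac1{32} \big) > 0,
\]
which is a contradiction.
Thus \(J_{j+1}\) lies in a single core, whose center defines \(a_j\).
\end{proof}

On \(\Omega(a_1,\dots,a_j)\), Lemma~\ref{lem:values} and~\eqref{eq:triangle} give the exact identity
\[
  \psi_{j+1}(t) - \psi_j(t) =
  \begin{cases}
    \Gamma_j(t - c_j) & \text{if } j < k, \\
    \Gamma_k(t - c_k) + w_{k+1} P(a) & \text{if } j = k,
  \end{cases}
\]
where, for \(|\tau| \leq \rho_j/4\),
\begin{align*}
  \Gamma_j(\tau) & := w_j \rho_j \big( |\tau| - \tfrac18 \rho_j \big) + w_{j+1}\, \eta_{j+1}^{1/2}(\tau) \qquad (j < k), \\
  \Gamma_k(\tau) & := w_k \rho_k \big( |\tau| - \tfrac18 \rho_k \big).
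\end{align*}
The functions \(\Gamma_j\) do not depend on the digits.
That is why the small term \(w_{k+1} P(a)\) decides among all the zones.

Let \(j < k\).
The function \(\eta_{j+1}^{1/2}\) is even and piecewise affine, with slopes less than \(\rho_j\) in absolute value on \([-\rho_j/4,\rho_j/4]\).
Hence \(\Gamma_j\) is even, and increasing on \([0,\rho_j/4]\).
Since \(-\tau^2 \leq \eta_{j+1}^{1/2}(\tau) \leq \rho_{j+1}^2/4 - \tau^2\), we have \(\Gamma_j(\rho_j/8) \leq 0 < \Gamma_j(\rho_j/4)\).
Thus \(\Gamma_j\) is nonpositive exactly on an interval \([-r_j,r_j]\) with \(\rho_j/8 \leq r_j < \rho_j/4\).

For \(\lambda \geq 0\), define
\[
  \Phi_*(\lambda) := \int_T \psi_1 \dt + \sum_{j<k} \int_{-r_j}^{r_j} \Gamma_j \,\mathrm{d}\tau
  + \int_{-\rho_k/4}^{\rho_k/4} \min(0,\, \Gamma_k + w_{k+1} \lambda) \,\mathrm{d}\tau .
\]
This function is nondecreasing.
For \(\lambda \leq \tfrac12\), the last integrand is negative on \((-r_k,r_k)\), where \(r_k := \rho_k/8 - \gamma\lambda/\rho_k \geq \rho_k/16\).
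It follows that
\begin{equation}\label{eq:gap}
  \Phi_*(P_0) - \Phi_*(0) \geq w_{k+1} P_0\, \rho_k/8 \geq w_{k+1} \rho_k/32 .
\end{equation}

\begin{lemma}\label{lem:attain}
Let \(a \in \{0,\dots,B\}^k\) with \(P(a) \leq \tfrac12\).
In time \(2^{O(k)}\), one can compute a feasible \(x\), with entries of \(O(k^3)\) bits, such that \(F(x) = F_0 + \Phi_*(P(a))\).
\end{lemma}

\begin{proof}
Set \(J_{j+1} := [c_j - r_j, c_j + r_j]\) for \(1 \leq j \leq k\), with \(\lambda = P(a)\) in the definition of \(r_k\), and set \(r_0 := \tfrac14\).
We have
\[
  |c_j - c_{j-1}| + r_j \leq (B + \tfrac14) \rho_j \leq \rho_{j-1}/8 \leq r_{j-1}.
\]
The intervals are therefore nested, and \(J_{j+1} \subseteq \Omega(a_1,\dots,a_j)\).

On \(J_j \setminus J_{j+1}\), use the first lane of type \(j\) to the left of \(J_{j+1}\), and the second to its right.
On \(J_{k+1}\), use the lane of type \(k+1\).
In each lane, use the minimizing path of Lemma~\ref{lem:values}, which is nondecreasing in \(t\).
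The second claim of Lemma~\ref{lem:embed} gives \(x\) with \(F(x) = F_0 + \Phi\), and \(\Phi = \Phi_*(P(a))\) by construction.
The jump times are multiples of some \(\rho_j\), or of the form \(c_j \pm r_j\), where \(r_j\) is the root of an affine function with coefficients of \(O(k^3)\) bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider first \(h = \chi(\cdot \mid \cK)\).
By Lemmas~\ref{lem:embed} and~\ref{lem:islane}, the instance has \(n = 2^{\Theta(k)}\) and entries of \(O(k^3)\) bits, and is constructed in time \(2^{O(k)}\).
Let \(x^0\) be the point given by Lemma~\ref{lem:attain} for \(a = (B,\dots,B)\), so that \(F(x^0) = F_0 + \Phi_*(P_0)\).

If the formula is satisfiable, Lemma~\ref{lem:attain} gives a feasible point of value \(F_0 + \Phi_*(0)\).
By~\eqref{eq:gap}, it improves on \(x^0\) by at least \(2^{-O(k^3)}\).

If the formula is unsatisfiable, take a minimizer of \(\Phi\).
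By Lemma~\ref{lem:localize}, the \(j\)th term of the sum in~\eqref{eq:Phi} is either zero or an integral over part of a zone.
For \(j < k\), it is thus at least \(\int_{-r_j}^{r_j} \Gamma_j\).
For \(j = k\), it is at least \(\int \min(0,\Gamma_k + w_{k+1} P_0)\), because \(P(a) \geq P_0\) for all \(a\).
Hence \(\min F \geq F_0 + \Phi_*(P_0)\), and \(x^0\) is a global solution.

We pass to \(h = \TV\) by an exact penalty.
Let \(f\) be the quadratic part of the instance above, let \(\Lambda \geq 1\) be an integer bound on its partial derivatives over \(T^V\), and let
\[
  \kappa(x) := \sum_{(v,v') \in E} \max(0,\, x_v - x_{v'}) = \tfrac12 \TV(x) + \tfrac12 \sum_{(v,v') \in E} (x_v - x_{v'}).
\]
For \(x \in T^V\), define \(\bar x_v := \max\{x_{v'} \mid v' \leq v\}\).
Then \(\bar x \in \cK \cap T^V\).
Summing along a monotone path in the grid shows that \(0 \leq \bar x_v - x_v \leq \kappa(x)\).
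Therefore \(f(x) + 2n\Lambda \kappa(x) \geq f(\bar x)\), with equality if \(x \in \cK\).
The minimum of \(f + 2n\Lambda\kappa\) over \(T^V\) thus equals that of \(f\) over \(\cK \cap T^V\), and the two objectives agree at \(x^0\).
Division by \(n\Lambda\) gives an instance of~\eqref{eq:iprox} with \(h = \TV\) and the same properties.

Finally, each of the three tasks in the theorem reveals whether \(F(x^0) = \min F\).
An algorithm with running time \(n^{o(\log n)} N^{O(1)}\) would decide satisfiability in time \(2^{o(k^2)} = 2^{o(\nu)}\), which contradicts ETH.
\end{proof}

\begin{corollary}
Let \(h = \chi(\cdot \mid \cK)\).
The problem of deciding whether the optimal value of~\eqref{eq:iprox} is less than a given rational number is in NP.
Under ETH, it is neither in P nor NP-hard.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} provides a certificate of polynomial length, and Theorem~\ref{thm:lower} excludes a polynomial algorithm.
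If the problem were NP-hard, Corollary~\ref{cor:upper} would solve 3-SAT in quasi-polynomial time, contrary to ETH.
\end{proof}

\section{Discussion and future work}

For the bivariate isotonic cone, Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} determine the complexity of the indefinite proximal operator under ETH, up to the constant in the exponent of \(n^{\Theta(\log n)}\).
Algorithm~\ref{alg:main} nests a logarithmic number of submodular minimizations, and we do not propose it as a practical method.

The lower bound bears on the design of trust-region methods.
In Theorem~\ref{thm:lower}, \(F(x^0) - \min F\) is the optimal model decrease at the iterate \(x^0\) with radius \(\tfrac12\), since that trust region contains the box.
For image total variation, neither the exact step of TRDH nor the criticality measure of iTRDH can thus be computed in polynomial time under ETH.
This does not exclude inexact steps.
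The analysis of TRDH in \citep{leconte-orban} requires only a fraction of the decrease achieved by a classical proximal step, and that step is a convex problem for both regularizers.

The main question that we leave open is the complexity for total variation without order constraints, which lies between \(n^{\Omega(\log n)}\), under ETH, and \(2^{O(\sqrt n \log n)}\).
The obstacle in our method is that an unconstrained column has exponentially many sublevel sets, so that we cannot bound the number of switching times by a polynomial.

\small
\begin{thebibliography}{99}

\bibitem[Atamt\"urk and G\'omez(2018)]{atamturk}
A.~Atamt\"urk and A.~G\'omez.
Strong formulations for quadratic optimization with M-matrices and indicator variables.
\emph{Math. Program.}, 170:141--176, 2018.

\bibitem[Bach(2018)]{bach-2018}
F.~Bach.
Efficient algorithms for non-convex isotonic regression through submodular optimization.
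In \emph{Advances in Neural Information Processing Systems}, volume~31, 2018.

\bibitem[Bach(2019)]{bach-2019}
F.~Bach.
Submodular functions: from discrete to continuous domains.
\emph{Math. Program.}, 175:419--459, 2019.

\bibitem[Bunton and Tabuada(2021)]{bunton}
J.~Bunton and P.~Tabuada.
Joint continuous and discrete model selection via submodularity.
arXiv:2102.09029, 2021.

\bibitem[Burer et~al.(2026)Burer, Natarajan, and Willemsen]{burer}
S.~Burer, K.~Natarajan, and R.~Willemsen.
On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems.
arXiv:2504.03996, revised 2026.

\bibitem[Carstensen(1983)]{carstensen}
P.~J. Carstensen.
\emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}.
PhD thesis, University of Michigan, 1983.

\bibitem[Del~Pia and Khajavirad(2026)]{delpia}
A.~Del~Pia and A.~Khajavirad.
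Treewidth and the complexity of box-constrained quadratic programs.
arXiv:2609.35595, 2026.

\bibitem[Gajjar and Radhakrishnan(2019)]{gajjar}
K.~Gajjar and J.~Radhakrishnan.
Parametric shortest paths in planar graphs.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2019.

\bibitem[Gr\"otschel et~al.(1988)Gr\"otschel, Lov\'asz, and Schrijver]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem[Gusfield(1980)]{gusfield}
D.~Gusfield.
\emph{Sensitivity Analysis for Combinatorial Optimization}.
PhD thesis, University of California, Berkeley, 1980.

\bibitem[Hochbaum(2001)]{hochbaum}
D.~S. Hochbaum.
An efficient algorithm for image segmentation, Markov random fields and related problems.
\emph{J. ACM}, 48(4):686--701, 2001.

\bibitem[Impagliazzo et~al.(2001)Impagliazzo, Paturi, and Zane]{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
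Which problems have strongly exponential complexity?
\emph{J. Comput. System Sci.}, 63(4):512--530, 2001.

\bibitem[Ishikawa(2003)]{ishikawa}
H.~Ishikawa.
Exact optimization for Markov random fields with convex priors.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 25(10):1333--1336, 2003.

\bibitem[Kolmogorov et~al.(2016)Kolmogorov, Pock, and Rol\'{\i}nek]{kolmogorov}
V.~Kolmogorov, T.~Pock, and M.~Rol\'{\i}nek.
Total variation on a tree.
\emph{SIAM J. Imaging Sci.}, 9(2):605--636, 2016.

\bibitem[Leconte and Orban(2023)]{leconte-orban}
G.~Leconte and D.~Orban.
The indefinite proximal gradient method.
arXiv:2309.08433, 2023.

\bibitem[Mulmuley and Shah(2001)]{mulmuley}
K.~Mulmuley and P.~Shah.
A lower bound for the shortest path problem.
\emph{J. Comput. System Sci.}, 63(2):253--267, 2001.

\bibitem[Pock et~al.(2010)Pock, Cremers, Bischof, and Chambolle]{pock}
T.~Pock, D.~Cremers, H.~Bischof, and A.~Chambolle.
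Global solutions of variational models with convex regularization.
\emph{SIAM J. Imaging Sci.}, 3(4):1122--1145, 2010.

\bibitem[Rudin et~al.(1992)Rudin, Osher, and Fatemi]{rof}
L.~I. Rudin, S.~Osher, and E.~Fatemi.
Nonlinear total variation based noise removal algorithms.
\emph{Physica D}, 60:259--268, 1992.

\bibitem[Schrijver(2000)]{schrijver}
A.~Schrijver.
A combinatorial algorithm minimizing submodular functions in strongly polynomial time.
\emph{J. Combin. Theory Ser. B}, 80(2):346--355, 2000.

\bibitem[Spouge et~al.(2003)Spouge, Wan, and Wilbur]{spouge}
J.~Spouge, H.~Wan, and W.~J. Wilbur.
Least squares isotonic regression in two dimensions.
\emph{J. Optim. Theory Appl.}, 117(3):585--605, 2003.

\bibitem[Topkis(1978)]{topkis}
D.~M. Topkis.
Minimizing a submodular function on a lattice.
\emph{Oper. Res.}, 26(2):305--321, 1978.

\end{thebibliography}

\end{document}
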